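# Regularization networks with state-space kernels: fast weight calculation by completing a square

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weights of a regularization network solve a dense linear system of order $n$, the number of examples. De Nicolao and Ferrari-Trecate proved that a Kalman filter and one backward recursion deliver them in $O(n)$ operations when the input is scalar, the regularization parameter is positive, and the kernel has a rational spectrum or, more generally, a state-space form. We give a short deterministic proof of their theorem in this full generality. The linear system is read as a quadratic minimization in the weights, and a square is completed in one scalar weight at a time. This single identity accounts for the Riccati equation, the forward pass and the backward pass together. No result from filtering, smoothing or matrix factorization is used.

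## 1 Introduction

An estimator that learns a function from noisy examples has to follow the data without following the noise. Regularization networks (RNs) [17], like smoothing splines [21], do so by assigning one basis function to each example and penalizing rough solutions. The price is a linear system with as many unknowns as examples, on which a general-purpose solver spends $O(n^3)$ operations.

For scalar inputs and kernels with a state-space form, De Nicolao and Ferrari-Trecate [9, Theorem 1 and Section 4] lowered this cost to $O(n)$. Their proof realizes the kernel by a stochastic differential equation, samples it, and invokes two theorems on the Kalman filter: it whitens the observations, and it has a causal inverse. A further lemma realizes the transpose of the filter as a backward system. The same recursions occur in fixed-interval smoothing [4, 5, 8, 14]. They can also be reached through structured Cholesky factorizations [1, 10, 11, 16] or through optimization over state trajectories [7].

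The aim of this paper is a simpler proof, in which the weights are the only unknowns. They minimize $\theta^T(H+\sigma^2I)\theta-2y^T\theta$, where $H$ is the kernel matrix and $\sigma^2>0$. The term $\theta^TH\theta$ is essentially the integral of a square, and we cut this integral at the sampling points. We then complete the square in $\theta_1,\theta_2,\dots,\theta_n$ in turn. The cost becomes a constant plus $n$ squares, and the algorithm sets each square to zero.

The tools are classical. The quadratic cost is the dual objective of ridge regression [18]. The correspondence between filtering and reverse-time linear-quadratic control is due to Kalman [13], and completing squares is a standard way to solve such control problems [2]. Closest in spirit are the dual formulations of smoothing in [3, 12, 15]. Our contribution is to apply these ideas directly to the weight equation, so that no estimation problem has to be posed, solved or dualized. Section 6 compares the argument with the earlier ones.

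## 2 Preliminaries

The training set consists of inputs $t_1<\dots<t_n$ in $\mathbb R$ and outputs $y=[y_1,\dots,y_n]^T\in\mathbb R^n$.

**Definition 1.** Let $\kappa$ be a symmetric positive-semidefinite kernel and let $\sigma^2>0$. The RN is the function $\sum_k\theta_k^*\,\kappa(\cdot,t_k)$, whose *weights* are the unique solution of

$$(H+\sigma^2I)\,\theta^*=y,\qquad H_{ik}=\kappa(t_i,t_k). \tag{1}$$

**Remark 1.** Since $H+\sigma^2I$ is positive definite, $\theta^*$ is the only minimizer of

$$J(\theta)=\theta^TH\theta+\sum_{k=1}^n\left(\sigma^2\theta_k^2-2y_k\theta_k\right). \tag{2}$$

**Definition 2.** Let $t_0\le t_1$, $A\in\mathbb R^{p\times p}$, $B\in\mathbb R^{p\times1}$, $C\in\mathbb R^{1\times p}$, and let $P\in\mathbb R^{p\times p}$ be symmetric positive semidefinite. Put $g(t)=Ce^{At}B$ for $t\ge0$ and $g(t)=0$ for $t<0$. The associated *state-space kernel* is

$$\kappa(t,t')=Ce^{A(t-t_0)}Pe^{A^T(t'-t_0)}C^T+\int_{t_0}^{\infty}g(t-u)\,g(t'-u)\,du,\qquad t,t'\ge t_0. \tag{3}$$

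The theorem of [9] is first stated for stationary kernels with a rational spectrum. The following assumption includes all of those kernels, and also allows the spectrum to vanish at some frequencies.

**Assumption A1.** $\kappa(t,t')=h(t-t')$, where $h$ is continuous and integrable and has Fourier transform $S(j\omega)\ge0$. Here $S=N/D$ for real even polynomials $N\ne0$ and $D$, with $\deg N<\deg D=2p$, and $D$ has no root on the imaginary axis.

## 3 Derivation of the fast algorithm

Two lemmas precede the theorem, and all proofs are given in the Appendix. The first lemma is the usual spectral factorization. It only serves to produce the matrices on which the algorithm runs, and is unnecessary when the kernel is supplied in the form (3).

**Lemma 1.** *Under Assumption A1 there is a real rational function*

$$G(s)=\frac{N_G(s)}{D_G(s)}=\frac{a_1s^{p-1}+\dots+a_p}{s^p+b_1s^{p-1}+\dots+b_p}$$

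*such that $|G(j\omega)|^2=S(j\omega)$ and all roots of $D_G$ have negative real part. For any such $G$, set*

$$A=\begin{bmatrix}0&1&&\\&\ddots&\ddots&\\&&0&1\\-b_p&\cdots&-b_2&-b_1\end{bmatrix},\qquad B=\begin{bmatrix}0\\\vdots\\0\\1\end{bmatrix},\qquad C=\begin{bmatrix}a_p&\cdots&a_1\end{bmatrix}.$$

*Then the equation*

$$AP+PA^T+BB^T=0 \tag{4}$$

*has a unique solution $P$, this solution is symmetric positive semidefinite, and (3) holds for every $t_0\le t_1$.*

From now on $\kappa$ is any state-space kernel. Choose any $t_{n+1}\ge t_n$; the choice will not affect the computed weights. For $k=0,\dots,n$ define

$$F_k=e^{A(t_{k+1}-t_k)},\qquad Q_k=\int_0^{t_{k+1}-t_k}e^{Au}BB^Te^{A^Tu}\,du, \tag{5}$$

and let $\Sigma_1=F_0PF_0^T+Q_0$.

**Lemma 2.** *Given any $\theta\in\mathbb R^n$, define $\xi_n,\dots,\xi_0\in\mathbb R^p$ by*

$$\xi_n=0,\qquad \xi_{k-1}=F_k^T\xi_k-C^T\theta_k. \tag{6}$$

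*Then*

$$\theta^TH\theta=\xi_0^T\Sigma_1\xi_0+\sum_{k=1}^n\xi_k^TQ_k\xi_k. \tag{7}$$

The algorithm uses the Riccati recursion

$$R_k=C\Sigma_kC^T+\sigma^2,\qquad K_k=\frac{F_k\Sigma_kC^T}{R_k},\qquad \Sigma_{k+1}=F_k\Sigma_kF_k^T+Q_k-R_kK_kK_k^T, \tag{8}$$

for $k=1,\dots,n$. We take (8) purely as a definition and attach no statistical meaning to it.

**Theorem 1** (De Nicolao and Ferrari-Trecate [9]). *Let $\sigma^2>0$ and let $\kappa$ be a state-space kernel, for instance a kernel satisfying Assumption A1 with the matrices of Lemma 1. Then every $R_k$ is positive, and for every $y\in\mathbb R^n$ the recursions*

$$\hat x_{k+1}=(F_k-K_kC)\hat x_k+K_ky_k,\qquad \hat x_1=0, \tag{9}$$

$$\nu_k=R_k^{-1/2}(y_k-C\hat x_k),\qquad k=1,\dots,n, \tag{10}$$

$$\hat\xi_{k-1}=(F_k-K_kC)^T\hat\xi_k-C^TR_k^{-1/2}\nu_k,\qquad \hat\xi_n=0, \tag{11}$$

$$\hat\theta_k=K_k^T\hat\xi_k+R_k^{-1/2}\nu_k,\qquad k=n,\dots,1, \tag{12}$$

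*return the weights of the RN: $\hat\theta=\theta^*$.*

The proof consists in showing that, for all $\theta\in\mathbb R^n$ and with $\xi_k$ given by (6),

$$J(\theta)=\sum_{k=1}^nR_k\left(\theta_k-K_k^T\xi_k-R_k^{-1/2}\nu_k\right)^2-\sum_{k=1}^n\nu_k^2. \tag{13}$$

Equation (12) says that the $k$-th square vanishes.

**Remark 2.** Equations (9)–(12) are equations (11)–(14) of [9], where $R_k$ is written $R_k^e$ and $Q_k$ is written $G_kG_k^T$. The factor $G_k$ is declared there to be a column, although $Q_k$ generally has rank $p$. This is harmless, because only the product enters the recursions.

The procedure of [9] can thus be summarized as follows.

**Algorithm 1.**

1. If the kernel is given by its spectrum, obtain $A,B,C,P$ from Lemma 1.
2. Evaluate the matrices (5) and $\Sigma_1$.
3. Run (8)–(10) forward, storing $R_k$, $K_k$ and $\nu_k$.
4. Run (11)–(12) backward.

Step 1 does not involve the data. In step 2, each pair $F_k,Q_k$ is obtained from one matrix exponential of order $2p$ [20], which we count as $O(p^3)$ operations, as in [9]. Steps 3 and 4 also take $O(p^3)$ operations per example. The total is $O(p^3n)$.

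## 4 Further generalizations

The nonstationary extension in [9, Section 4] needs no additional argument. It concerns the output $f=Cx$ of $\dot x=Ax+Bw$, where $w$ is unit white noise and $x(t_0)\sim N(0,P)$ is independent of $w$. Since

$$f(t)=Ce^{A(t-t_0)}x(t_0)+\int_{t_0}^tg(t-u)\,w(u)\,du,$$

the covariance of $f$ is (3). Theorem 1 requires neither stability of $A$, nor equation (4), nor invertibility of $P$, $Q_k$ or $\Sigma_k$. In particular, a chain of $p$ integrators with $P=0$ gives $g(t)=t^{p-1}/(p-1)!$ for $t\ge0$, and hence the spline kernels with zero initial conditions [21].

The whitening property, which is the starting point of [9], now comes out as a consequence. So does the classical decomposition of the Gaussian likelihood [19].

**Corollary 1.** *Under the hypotheses of Theorem 1, let $\Gamma=H+\sigma^2I$ and let $W$ be the matrix of the linear map $y\mapsto\nu$. Then*

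$$y^T\Gamma^{-1}y=\sum_{k=1}^n\nu_k^2,\qquad W\Gamma W^T=I,\qquad \det\Gamma=\prod_{k=1}^nR_k.$$

## 5 Examples

The whole argument can be followed by hand for the linear spline kernel $\kappa(t,t')=\min(t,t')$, which is (3) with $A=0$, $B=C=1$, $P=0$ and $t_0=0$. Take $n=2$, $t_k=k$ and $\sigma^2=1$, so that

$$H+\sigma^2I=\begin{bmatrix}2&1\\1&3\end{bmatrix}.$$

Recursion (6) gives $\xi_1=-\theta_2$ and $\xi_0=-\theta_1-\theta_2$, and (7) reads $\theta^TH\theta=(\theta_1+\theta_2)^2+\theta_2^2$. From (8) we get $R_1=2$, $K_1=1/2$ and $R_2=5/2$. Identity (13) becomes

$$J(\theta)=2\left(\theta_1+\frac{\theta_2}{2}-\frac{y_1}{2}\right)^2+\frac52\left(\theta_2-\frac{2y_2-y_1}{5}\right)^2-\frac{y_1^2}{2}-\frac{(2y_2-y_1)^2}{10}.$$

Setting the second square to zero, and then the first, yields $\theta_2^*=(2y_2-y_1)/5$ and $\theta_1^*=(3y_1-y_2)/5$, which solve (1).

For a stationary example, take $h(t)=e^{-|t|}$. Then $S(s)=2/(1-s^2)$ and $G(s)=\sqrt2/(s+1)$, so that $A=-1$, $B=1$, $C=\sqrt2$ and $P=\Sigma_1=1/2$. The recursions are scalar, with $F_k=e^{-(t_{k+1}-t_k)}$ and $Q_k=(1-F_k^2)/2$.

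## 6 Concluding remarks

Once the kernel is in state-space form, the correctness of the $O(n)$ weight algorithm rests on cutting one integral and completing one scalar square. Each earlier route contains steps that are absent here.

*Innovations.* The arguments of [8, 9, 14] build on the theory of the Kalman filter and then derive the backward pass separately. Here no property of the filter is presupposed, and both passes come from the same identity.

*Structured factorization.* The route of [1, 10, 11, 16] is the most elementary of the earlier ones. To obtain Theorem 1 from it, one describes the entries of $H$ through state covariances, writes down a structured triangular factor, and matches the entries of the product with those of $H+\sigma^2I$. One then relates the resulting recursion to (8) and identifies two triangular solves with (9)–(12). Completing squares is of course a form of triangular elimination, but here the factor is never constructed, multiplied out or inverted. The single identity (14) below replaces all of these verifications.

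*Optimization over states.* The derivations in [6, 7] eliminate a state vector at each step, from a cost that contains the inverses of the $Q_k$. The weights must afterwards be connected with the smoothed states or their adjoints, as they must in the boundary-value approach of [5]. Here the eliminated variable is a scalar, it is the desired weight itself, and the only quantities inverted are the numbers $R_k$.

*Duality.* Minimizing $J$ in the form given by (6) and (7) is a reverse-time control problem of the kind obtained in [3, 12] by dualizing a smoothing problem. A forward filter followed by backward decisions on dual variables appears in [15]. Lemma 2 reaches the control problem directly from (1), so neither multipliers nor a duality theorem are needed.

## Appendix

**Proof of Lemma 1.** The roots of the real even polynomials $N$ and $D$ are symmetric about both axes. Imaginary roots of $N$ have even multiplicity, because $S(j\omega)$ does not change sign. Let $D_G$ be the monic polynomial formed from the roots of $D$ in the open left half-plane. Let $N_0$ be the monic polynomial formed from those of $N$, together with the imaginary roots of $N$ at half their multiplicity. Then $G_0=N_0/D_G$ is real and strictly proper, and $S(s)=c\,G_0(s)G_0(-s)$ for some constant $c\neq0$. Setting $s=j\omega$ shows that $c>0$, so $G=\sqrt c\,G_0$ has the required properties.

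Now let $G$ be any such function. The companion matrix $A$ has characteristic polynomial $D_G$, so $e^{At}$ decays exponentially. The vector $v=[1,s,\dots,s^{p-1}]^T$ satisfies $(sI-A)v=D_G(s)B$ and $Cv=N_G(s)$. Hence the Fourier transform of $g$ is $C(j\omega I-A)^{-1}B=G(j\omega)$. The continuous integrable function $\tau\mapsto\int g(\tau+u)g(u)\,du$ therefore has transform $|G(j\omega)|^2=S(j\omega)$, and so equals $h$. That is,

$$h(t-t')=\int_{-\infty}^{\infty}g(t-u)\,g(t'-u)\,du.$$

For $t,t'\ge t_0$, splitting this integral at $t_0$ gives (3) with

$$P=\int_0^\infty e^{Au}BB^Te^{A^Tu}\,du\ \ge\ 0.$$

Integrating the derivative of the last integrand over $[0,\infty)$ shows that $P$ solves (4). If $X$ is any solution of (4), integrating the derivative of $e^{Au}Xe^{A^Tu}$ shows that $X=P$. $\square$

**Proof of Lemma 2.** The solution of (6) is $\xi_k^T=-\sum_{i>k}\theta_i\,Ce^{A(t_i-t_{k+1})}$. Hence the first term of (3) contributes $\xi_0^TF_0PF_0^T\xi_0$ to $\theta^TH\theta$. The second term contributes the integral over $u>t_0$ of the square of $\sum_i\theta_i\,g(t_i-u)$. This sum vanishes for $u>t_n$, and

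$$\sum_{i=1}^n\theta_i\,g(t_i-u)=-\xi_k^Te^{A(t_{k+1}-u)}B\qquad\text{for } t_k<u<t_{k+1}.$$

The interval $(t_k,t_{k+1})$ thus contributes $\xi_k^TQ_k\xi_k$, for $k=0,\dots,n$. Adding the contributions gives (7). $\square$

**Proof of Theorem 1.** We have $\Sigma_1\ge0$. If $\Sigma_k\ge0$, then $R_k\ge\sigma^2>0$, and (8) gives

$$\Sigma_{k+1}=(F_k-K_kC)\Sigma_k(F_k-K_kC)^T+\sigma^2K_kK_k^T+Q_k\ \ge\ 0.$$

So all $R_k$ are positive and the recursions are well defined.

Put $e_k=y_k-C\hat x_k$, so that $\hat x_{k+1}=F_k\hat x_k+K_ke_k$ and $e_k/R_k=R_k^{-1/2}\nu_k$. Define

$$V_k(z)=z^T\Sigma_kz-2\hat x_k^Tz,\qquad z\in\mathbb R^p.$$

Let $\theta$ be arbitrary and let $\xi_k$ be given by (6). Substitute $\xi_{k-1}=F_k^T\xi_k-C^T\theta_k$, collect powers of $\theta_k$, and complete the square:

$$\begin{aligned}
&V_k(\xi_{k-1})+\xi_k^TQ_k\xi_k+\sigma^2\theta_k^2-2y_k\theta_k\\
&\quad=R_k\theta_k^2-2\theta_k\left(R_kK_k^T\xi_k+e_k\right)+\xi_k^T\left(F_k\Sigma_kF_k^T+Q_k\right)\xi_k-2(F_k\hat x_k)^T\xi_k\\
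&\quad=R_k\left(\theta_k-K_k^T\xi_k-e_k/R_k\right)^2+V_{k+1}(\xi_k)-\nu_k^2.
\end{aligned} \tag{14}$$

In the last step, completing the square leaves over the three terms $-R_k(K_k^T\xi_k)^2$, $-2e_kK_k^T\xi_k$ and $-e_k^2/R_k$. The first turns $F_k\Sigma_kF_k^T+Q_k$ into $\Sigma_{k+1}$, the second turns $F_k\hat x_k$ into $\hat x_{k+1}$, and the third is $-\nu_k^2$.

Sum (14) over $k=1,\dots,n$. The $V$ terms cancel, except for $V_1(\xi_0)=\xi_0^T\Sigma_1\xi_0$ on the left and $V_{n+1}(\xi_n)=0$ on the right. By Lemma 2, what remains on the left is $J(\theta)$. This proves (13).

Finally, (11) and (12) give $\hat\xi_{k-1}=F_k^T\hat\xi_k-C^T\hat\theta_k$ with $\hat\xi_n=0$, so $\hat\xi$ is the sequence that (6) associates with $\hat\theta$. By (12), every square in (13) vanishes at $\theta=\hat\theta$. Since the $\nu_k$ do not depend on $\theta$, the vector $\hat\theta$ minimizes $J$, and $\hat\theta=\theta^*$ by Remark 1. $\square$

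**Proof of Corollary 1.** The minimum of $J$ is $-y^T\Gamma^{-1}y$ by (2) and $-\sum_k\nu_k^2$ by (13). This holds for all $y$, so $\Gamma^{-1}=W^TW$. The square matrix $W$ is therefore invertible, and $W\Gamma W^T=I$.

For $y=0$, identity (13) reads $\theta^T\Gamma\theta=\sum_kR_k(\theta_k-K_k^T\xi_k)^2$. Since $\xi_k$ depends only on $\theta_{k+1},\dots,\theta_n$, the linear map $\theta\mapsto(\theta_k-K_k^T\xi_k)_{k=1}^n$ is unit triangular. Hence $\det\Gamma=\prod_kR_k$. $\square$
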